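# Recursive Subsampling for Near-Optimal Exact MCMC without Likelihood Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency guarantees for exact subsampling MCMC usually need bounds on the individual log-likelihood terms or an idealized model of the subsampling noise. We show that a variance condition suffices. Consider any Metropolis–Hastings chain for a posterior with $n$ likelihood terms, with a proposal that does not evaluate those terms. Suppose that its relaxation time is at most $\tau$, and that one random term estimates the log acceptance ratio with variance of order at most $\sigma^2\ge1$, uniformly in the current state. Our results are for bounded functions, in stationarity, and up to powers of $\log(n\tau)$. A recursive delayed acceptance sampler needs $n+\tau\sigma^2$ term evaluations per effective sample, in place of $n\tau$. Signed weights reduce this to $\tau\sigma^2$. Both algorithms are exact for every dataset, whether or not the variance condition holds. For $\sigma^2\le n$, the second rate is minimax optimal among all algorithms that access the data by evaluating terms, including biased ones. The first is optimal among chains on the parameter space that are exact for every dataset.

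**Keywords:** Data subsampling, Delayed acceptance, Exact inference, Minimax complexity, Signed weights.

## 1. Introduction

With $n$ observations, a Metropolis–Hastings (MH) step costs $n$ evaluations of a log-likelihood term. A chain with relaxation time $\tau$ therefore spends up to order $n\tau$ evaluations on each effective sample. Subsampling methods try to lower this cost without changing the answer.

Quiroz et al. (2021) do so without model-specific bounds. They estimate the likelihood by a block-Poisson estimator, correlate successive estimates, and allow negative values, which are corrected by the sign method of Lyne et al. (2015). Their cost analysis rests on an idealized chain with Gaussian noise, and it suggests that exact inference is more expensive than approximate inference. It leaves open what exact subsampling can guarantee for an actual chain when no bounds are available, and what the signs contribute.

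There is a natural benchmark. The purpose of correlating estimates is that only the noise in the log acceptance *ratio* should matter. If one observation estimates that log ratio with variance $\sigma^2$, one hopes to pay $\sigma^2$ per step and $\tau\sigma^2$ per effective sample. Section 5.1 shows that the block-Poisson estimator can miss the per-step benchmark by a factor of almost $\tau$.

We attain the benchmark, up to logarithms, for every MH chain that has a spectral gap, satisfies a uniform variance condition, and has a proposal that does not evaluate likelihood terms. The parameter space is general. The posterior may be multimodal or nonsmooth, and no moment over the observations beyond the second is used. For $1\le\sigma^2\le n$, the worst-case costs per effective sample are as follows, up to powers of $\log(n\tau)$.

| Class of algorithms | Optimal cost | Theorems |
|---|---|---|
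| Chains on the parameter space, exact for all data | $n+\tau\sigma^2$ | 2 and 4 |
| Signed algorithms, exact for all data | $\tau\sigma^2$ | 3 and 4 |
| All algorithms that evaluate terms, including biased ones | $\tau\sigma^2$ | 3 and 4 |

Thus, without signs, exactness costs about one pass over the data per effective sample. With signs it costs only logarithms.

The construction is a recursion in which a subsample of size $2^jm$ checks the net result of $2^j$ cheap steps. Recursions of this type are known (Strens, 2004; Lykkegaard et al., 2022). Our main task is to prove that the recursion mixes. Losing a fixed factor at each level would lose a power of $\tau$ overall. Moreover, the inner chains run on wrong targets, which may be improper, and they do not start in equilibrium. We handle both problems with an operator inequality that holds for all targets at once and loses almost nothing from one level to the next.

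The results concern bounded functions and a stationary or warm start. The constants and logarithmic powers are large, so the theorems describe scaling and are not a practical tuning rule.

Section 2 discusses earlier work. Section 3 defines the recursion and states its mixing bound. Section 4 gives the algorithms and the lower bounds, Section 5 gives applications, and Section 6 concludes. The proofs are in Sections S1 and S2.

## 2. Previous research

Bardenet et al. (2017) survey subsampling MCMC. Most exact methods need computable bounds on the terms or their derivatives (Maclaurin and Adams, 2014; Bierkens et al., 2019; Cornish et al., 2019; Prado et al., 2024). Jacob and Thiery (2015) show that unbiased estimates with unrestricted support cannot be turned into a nonnegative unbiased estimate of their exponentiated mean.

The closest general guarantee is that of Zhang et al. (2020). Given bounds $|\ell_k(\theta')-\ell_k(\theta)|\le c_kM(\theta,\theta')$, their TunaMH algorithm keeps a constant fraction of the spectral gap with batches of order $C^2M^2+CM$, where $C=\sum_kc_k$. They prove this optimal, as a function of the bounds, for stateless acceptance tests. We replace the bounds by a variance. The penalty method of Ceperley and Dewing (1999) also depends on this variance, but its exactness requires Gaussian noise. Correlated pseudo-marginal methods (Deligiannidis et al., 2018; Quiroz et al., 2021) are analysed through large-sample limits or idealized chains.

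Chen et al. (2026) obtain high-accuracy samplers from stochastic gradients under smoothness, functional inequalities and light-tailed noise. With only finite variance, they show that total variation error $\delta$ requires order $1/\delta$ queries. This is consistent with our results, because our first algorithm reads the full dataset and our second returns signed weights. Johndrow et al. (2020) prove other limitations of subsampling chains.

Delayed acceptance (Liu, 2001; Christen and Fox, 2005) has been applied to tall data by Banterle et al. (2015) and Quiroz et al. (2018). In those algorithms every accepted step reads all the data. The HINTS algorithm of Strens (2004) applies the idea recursively to nested subsets, and Rosato et al. (2025) prove it exact. Lykkegaard et al. (2022) prove detailed balance for a general multilevel version. Definition 1 is a variant of these schemes, with independent subsamples and a small holding probability. We know of no earlier bound showing that such a recursion preserves mixing at logarithmic overhead.

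The proofs borrow three ideas. Reversible chains move diffusively in Hilbert space (Ball, 1992), and Gaussian bounds for them are naturally stated for the symmetrized kernel (Carne, 1985). Mixing can be measured by weak Poincaré inequalities (see Andrieu et al., 2022). Bias can be removed by randomizing a telescoping sum (Rhee and Glynn, 2015).

## 3. The recursive proposal

### 3.1. Setting and assumptions

Let $\Theta$ be a standard Borel space and $n\ge2$. Write each log-likelihood term as $\ell_k=q_k+d_k$, where $q_k$ is an optional control variate and $d_k$ is real-valued and measurable. The posterior is
$$\pi(dx)\propto e^{d(x)}\mu(dx),\qquad d=\sum_{k=1}^n d_k,$$
where the $\sigma$-finite measure $\mu$ absorbs the prior and $\exp(\sum_kq_k)$. One unit of cost is one evaluation of one $d_k$ at one point.

Write $\Delta W(x,y)=W(y)-W(x)$ and $a(s)=1\wedge e^s$. Let $Q$ be a proposal kernel and let $\Lambda(x,y)\in[-\infty,\infty)$ be its log Hastings ratio for $\mu$. Accepting with probability $a(\Delta W+\Lambda)$ gives a kernel that is reversible for $e^W\mu$, for every real measurable $W$ (Tierney, 1998). The full-data kernel $P$ is the case $W=d$. We require that $Q$ and $\Lambda$ need no evaluations of the $d_k$.

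Fix probabilities $w_k>0$, for example $w_k=1/n$, and draw indices $u_1,\dots,u_m$ independently from them. We regard
$$\widehat d_m=\frac1m\sum_{i=1}^m \frac{d_{u_i}}{w_{u_i}}$$
as a random function, with the same indices at every point. Let $\rho^2(x,y)=\mathrm V[\Delta\widehat d_1(x,y)]$. Then
$$\mathrm E\big[(\Delta\widehat d_m-\Delta d)^2\big]=\frac{\rho^2}{m},\qquad \rho(x,y)=\|F(y)-F(x)\|, \tag{3.1}$$
where $F(x)\in\mathbb R^n$ has coordinates $\sqrt{w_k}\,\{d_k(x)/w_k-d(x)\}$.

The Dirichlet form of a $\pi$-reversible kernel $K$ is
$$\mathcal E_K(f)=\tfrac12\iint(\Delta f)^2\,\pi(dx)K(x,dy)=\langle f,(I-K)f\rangle_\pi.$$
The algorithms take as input an integer $H\ge8$ and a symmetric set $\mathcal R\subseteq\Theta^2$ that contains the diagonal. Subsampling is used only for moves in $\mathcal R$.

**Assumption 1.** *There are $\tau\ge1$ and $\sigma\ge1$, with $\max(n,\tau)\le2^H$, such that:*

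*(i) $\mathrm V_\pi(f)\le\tau\,\mathcal E_P(f)$ for all $f\in L^2(\pi)$.*

*(ii) $\int 1_{\mathcal R}(x,y)\big(e^{\rho^2(x,y)/\sigma^2}-1\big)Q(x,dy)\le1$ for all $x$.*

*(iii) If $X\sim\pi$ and $Y\sim P(X,\cdot)$, then $\Pr\{(X,Y)\notin\mathcal R\}\le\varepsilon:=2^{-4H}$.*

Part (ii) holds if $\rho^2\le\sigma^2\log2$ for all proposed moves in $\mathcal R$. Its exponential moment is taken over the proposal, and the observations enter only through a variance. Part (iii) is automatic when $\mathcal R=\Theta^2$. It allows one to exclude the far tails, where control variates deteriorate.

We write $\mathrm{CT}\le c$, for computational time, if the following holds for every integer $N\ge1$. Started from $\pi$, and using at most $cN$ evaluations on average, the algorithm estimates $\mathrm E_\pi[\psi]$ with mean squared error at most $1/N$ for every $|\psi|\le1$. A starting law with density at most $b$ relative to $\pi$ multiplies this error bound by $b$.

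### 3.2. The proposal and its properties

Put $\kappa=1-1/H$ and fix a positive integer $m$.

**Definition 1.** A *level-$j$ proposal* from $x$ returns a pair $(y,\Lambda_j)$. To *test it against* a function $W$ is to move to $y$ with probability $\kappa\,a(\Delta W(x,y)+\Lambda_j)$, and otherwise to stay at $x$. The resulting kernel is $A_j^W$, and $A_j:=A_j^d$. The proposals are defined recursively.

- For $j=0$, draw $y\sim Q(x,\cdot)$. Set $\Lambda_0=\Lambda(x,y)$ if $(x,y)\in\mathcal R$, and $\Lambda_0=-\infty$ otherwise.
- For $j\ge1$, draw a fresh estimate $D=\widehat d_{2^jm}$. Obtain $y$ by two steps of $A^D_{j-1}$ from $x$, and set $\Lambda_j=-\Delta D(x,y)$.

A proposal does not depend on the function against which it will be tested.

**Lemma 1.** *(i) $A_j^W$ is reversible for $e^W\mu$, for every real measurable $W$.*

*(ii) A level-$j$ proposal uses $2^j$ draws from $Q$ and at most $3j2^jm$ evaluations.*

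The next lemma says that the noise variance grows only linearly in the number $2^j$ of steps. This is why doubling the subsample at each level is enough. Define
$$\beta_j=\frac1{H2^j\sigma^2},\qquad r_j^2=\frac{6H}{\beta_j}=6H^22^j\sigma^2 .$$

**Lemma 2.** *Suppose that Assumption 1(ii) holds, $0\le j\le H$ and $X\sim\pi$.*

*(i) If $Y\sim A_j(X,\cdot)$, then $\Pr\{\rho(X,Y)>r_j\}\le\varepsilon$.*

*(ii) Let $j\ge1$, let $(Y,\Lambda_j)$ be a level-$j$ proposal from $X$, and put $U=-\Delta d(X,Y)-\Lambda_j$. Then*
$$\mathrm E\big[e^{-U/2}\big(e^{\beta_j\rho^2(X,Y)}-1\big)\big]\le1.$$

An outlier in a subsample can send a proposal very far. By part (ii), such a proposal almost always has a large $U$, so it is easy to reject even with a noisy test. The following lemma makes this precise.

**Lemma 3.** *Suppose that Assumption 1(ii) holds and $0\le j\le H$. Let $(Y,\Lambda_j)$ be a level-$j$ proposal from $X\sim\pi$. Let $\alpha$ and $\alpha'$ be its acceptance probabilities against $d$ and against an independent $\widehat d_{m'}$. There is an event $\mathcal B$, determined by $(X,Y,\Lambda_j)$ and of probability at most $\varepsilon$, outside which*
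$$\mathrm E\big[(\sqrt{\alpha'}-\sqrt\alpha)^2\mid X,Y,\Lambda_j\big]\le \frac{r_j^2}{4m'}.$$

Our main technical result is that, for bounded functions, one level-$j$ move does the work of a constant times $2^j$ full-data steps, until the relaxation time has fallen to order $H$.

**Theorem 1.** *Suppose that Assumption 1 holds and $m\ge150H^6\sigma^2$. For $0\le j\le H$ and all $|f|\le1$,*
$$\mathrm V_\pi(f)\le\big(10\,\tau2^{-j}+2H\big)\,\mathcal E_{A_j}(f)+4^{-H}.$$

## 4. The recursive subsampling algorithms

In this section $C$, $c$ and $N_0$ denote positive absolute constants.

### 4.1. The algorithm without signs

Choosing the depth at random removes the need to know $\sigma$. The relaxation time enters only through the rough bound $H$.

> **Algorithm 1 (one iteration).** Let $J_{\max}=\lfloor\log_2n\rfloor$.
>
> - With probability $1/2$, stay at the current point.
> - With probability $1/4$, take a step of $P$.
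> - With probability $1/4$, draw $J$ uniformly from $\{1,\dots,J_{\max}\}$ and take a step of $A_J$ with $m=2^{J_{\max}-J}$.

**Theorem 2.** *Let $K$ be the kernel of Algorithm 1.*

*(i) For every dataset, $K$ is $\pi$-reversible and its spectral gap is at least a quarter of that of $P$. An iteration costs at most $(3\log_2n+2)n$.*

*(ii) Under Assumption 1, with $t=C(H^2+H^7\tau\sigma^2/n)$, we have $\mathrm V_\pi(K^s\psi)\le e^{-s/t}+4^{-H}$ for all $|\psi|\le1$ and $s\ge0$. Ergodic averages satisfy*
$$\mathrm{CT}\le C\big(H^3n+H^8\tau\sigma^2\big).$$

### 4.2. The signed algorithm

The term in $n$ comes from the final test against $d$. To remove it, we run short excursions from a full-data chain that rarely moves, and estimate the law of each excursion without bias.

Fix $m$, a depth $J$ and a length $T$. Let $M=2^Jm$, and let $i_*$ be the least nonnegative integer with $2^{i_*}M\ge n$. A step under *rule $i$* makes a level-$J$ proposal and accepts it with half the probability in Definition 1. For $i<i_*$ the test is against a fresh $\widehat d_{2^iM}$, and for $i=i_*$ it is against $d$. Put $p_i=2^{-i-1}$ for $i<i_*$ and $p_{i_*}=2^{-i_*}$.

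> **Algorithm 2.** Given $X_0$, repeat for $s=1,\dots,N$:
>
> 1. With probability $1/n$ draw $X_s\sim P(X_{s-1},\cdot)$. Otherwise set $X_s=X_{s-1}$.
> 2. Draw $i\in\{0,\dots,i_*\}$ with probability $p_i$.
> 3. If $i=0$, run $T$ steps from $X_s$ under rule 0, ending at $Y_s$. Set $\omega_s=1/p_0$.
> 4. If $i\ge1$, choose rule $i-1$ or rule $i$ by a fair coin. Run $T$ steps from $X_s$ under that rule, ending at $Y_s$, and compute the acceptance probabilities of both rules at each step. Let $G_{i-1}$ and $G_i$ be the products of the probabilities that the two rules give to the decisions made. Set
> $$\omega_s=\frac2{p_i}\,\frac{G_i-G_{i-1}}{G_i+G_{i-1}}.$$
>
> Return $\widehat{\mathrm E}_\pi[\psi]=N^{-1}\sum_{s=1}^N\omega_s\psi(Y_s)$.

**Theorem 3.** *Let $|\psi|\le1$ and $X_0\sim\pi$.*

*(i) For every dataset and all $m,J,T$, the estimate is unbiased. If $P$ is ergodic, the estimate converges almost surely to $\mathrm E_\pi[\psi]$.*

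*(ii) Under Assumption 1, take $m=\lceil150H^6\sigma^2\rceil$, $J=\lceil\log_2\tau\rceil$ and $T=12H^2$. For every $N$, the mean squared error is at most $100H/N$ and the expected cost is at most $CH^9\tau\sigma^2N$. Hence*
$$\mathrm{CT}\le CH^{10}\tau\sigma^2.$$

The tuning in part (ii) uses upper bounds for $\tau$ and $\sigma$. By part (i), wrong values can reduce efficiency but cannot cause bias.

### 4.3. Optimality

The lower bounds apply to algorithms that receive one draw from $\pi$ and otherwise learn about the $d_k$ only by evaluating them. The evaluations may be adaptive and at arbitrary points.

**Theorem 4.** *Let $\tau\ge4$, $1\le\sigma^2\le n$, $w_k=1/n$ and $N\ge N_0$. There is a finite $\Theta$, with $\mu$ and every $Q(x,\cdot)$ uniform and $\mathcal R=\Theta^2$, for which the following hold.*

*(i) There is a fixed indicator function $\psi$ with this property. Any algorithm that estimates $\mathrm E_\pi[\psi]$ with mean squared error at most $1/N$ on all datasets satisfying Assumption 1 has expected cost at least $cN\tau\sigma^2/\log^2\tau$ on one of them.*

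*(ii) Consider a transition rule on $\Theta$ that leaves the posterior invariant for every dataset. If its ergodic averages have mean squared error at most $1/N$ for all $|\psi|\le1$ on the dataset $d_k\equiv0$, then its expected cost there is at least $n(N/2-1)$.*

The dataset in part (ii) satisfies Assumption 1. The two parts therefore match Theorems 2 and 3 up to powers of $H$.

## 5. Applications

### 5.1. Comparison with the block-Poisson estimator

Let $\widehat L_B$ be the block-Poisson estimator of the likelihood $L$, with $\lambda\ge1$ factors, batch size $m$ and the recommended soft lower bound $d-\lambda$. Its expected subsample size is $m\lambda$. The Poisson generating function gives
$$\mathrm E|\widehat L_B|/L=\exp\big\{2\,\mathrm E(d-\lambda-\widehat d_m)_+\big\}.$$
The stationary mean sign is the reciprocal of the posterior mean of this ratio, whatever blocking is used.

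Take $\Theta=\{1,\dots,s\}$ for large $s$, with the nearest-neighbour proposal and $w_k=1/n$. Let $R=\lfloor s^2/(8\log s)^2\rfloor$ and let $n$ be a multiple of $R$. A fraction $1/R$ of the observations have $d_k(\theta)=-\theta\sqrt R/n$, and the others have $d_k=0$. Then $d(\theta)=-\theta/\sqrt R$. Choose the prior so that $\pi$ is uniform. Neighbours have $\rho^2\le1$, so Assumption 1 holds with $\sigma^2=2$ and $\tau$ of order $s^2$.

Here $-\widehat d_m=B\theta\sqrt R/m$ with $B\sim\mathrm{Bin}(m,1/R)$. If $m\lambda\le R/2$, then
$$\mathrm E(d-\lambda-\widehat d_m)_+\ge \mathrm E[B]\Big(\frac{\theta\sqrt R}m-|d|-\lambda\Big)\ge\frac{|d|-1}2 .$$
For $\theta\ge s/2$ we have $|d|\ge4\log s$, so the mean sign is at most $2e\,s^{-4}$.

The block-Poisson estimator therefore needs subsamples of order $\tau/\log^2\tau$ to avoid a mean sign of order $\tau^{-2}$. On the same problem, Algorithm 2 costs a power of $\log(n\tau)$ for each MH step that it replaces.

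### 5.2. Regression and the dimension

Let $\theta\in\mathbb R^p$ and propose $\theta'=\theta+hZ$ with $Z$ standard normal. Suppose that $|\Delta d_k(\theta,\theta')|\le c_k|v_k^\top(\theta'-\theta)|$ on $\mathcal R$, for unit vectors $v_k$ and constants $c_k>0$. Logistic regression with nonzero covariates $x_k$ and no control variates has this form, with $c_k=\|x_k\|$.

Put $C_0=\sum_kc_k$ and $w_k=c_k/C_0$. Then $\rho^2\le h^2C_0^2\sum_kw_k(v_k^\top Z)^2$. Since $\mathrm E\exp\{3(v_k^\top Z)^2/8\}=2$, Jensen's inequality gives Assumption 1(ii) with
$$\sigma^2=\max\{1,\ 8h^2C_0^2/3\}.$$
TunaMH with the corresponding Lipschitz bounds has a guaranteed constant fraction of the gap at a mean batch size of order $ph^2C_0^2$, when $hC_0\ge1$. In that range, Theorem 3 improves the guarantee for bounded functions by a factor $p$, up to logarithms, for every design.

### 5.3. Other approximations of the likelihood

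The proofs of Theorems 1–3 use neither unbiasedness nor the sum structure. They need three facts: $d$ costs $n$ to evaluate, the jointly measurable random function $\widehat d_m$ costs $m$, and the first relation in (3.1) holds as an upper bound, with $F$ a measurable map into a separable Hilbert space. The theorems therefore also cover biased Monte Carlo approximations and deterministic model hierarchies with these properties.

## 6. Conclusions

Under Assumption 1, the variance of a single log acceptance ratio determines the worst-case cost of exact subsampling, up to logarithms. Bounds on the terms and normality of the noise are unnecessary. Signed weights remove the full pass per effective sample that an always-exact chain on the parameter space must make.

We have not treated unbounded functions, cold starts, or proposals that use full-data gradients. The smallest possible logarithmic overhead also remains open.

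---

# Supplement

## S1. Proofs for Section 3

**Proof of Lemma 1.** Define the symmetrized kernel
$$S_j^W(x,dy)=e^{-\Delta W(x,y)/2}A_j^W(x,dy).$$
Reversibility for $e^W\mu$ is equivalent to symmetry of $\mu(dx)S_j^W(x,dy)$. This holds for $j=0$ because $\mathcal R$ is symmetric. For $j\ge1$, the identity $e^{-s/2}a(s)=e^{-|s|/2}$ gives, off the diagonal,
$$S_j^W(x,dy)=\kappa\,\mathrm E_D\Big[e^{-|\Delta(W-D)(x,y)|/2}\,(S_{j-1}^D)^2(x,dy)\Big]. \tag{S1}$$
Part (i) follows by induction.

For part (ii), a level-$j$ proposal draws $2^{j-l}$ estimates of size $2^lm$ for each $1\le l\le j$. Each estimate is evaluated at no more than three points: its starting point and the two proposals tested against it. ∎

As an operator on $L^2(\mu)$, $S_j^W$ is unitarily equivalent to the Markov operator $A_j^W$ on $L^2(e^W\mu)$. Its norm is therefore at most one, even if $e^W\mu$ has infinite mass.

Write $\phi_\beta=e^{\beta\rho^2}-1$, and let $\phi_\beta S$ be the kernel $\phi_\beta(x,y)S(x,dy)$. The norm of a nonnegative $\mu$-symmetric kernel $S$ is the supremum of $\langle f,Sf\rangle_\mu$ over $f\ge0$ with $\|f\|=1$.

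**Lemma S1.** *Let $S$ be a nonnegative $\mu$-symmetric kernel with $\|S\|\le1$ and $\|\phi_{2\beta}S\|\le s$. Then $\|\phi_\beta(S^2)\|\le s+s^2/2$.*

*Proof.* Let $f\ge0$ with $\|f\|=1$. By symmetry,
$$\langle f,\phi_\beta(S^2)f\rangle=\int\mu(dz)\iint f(x)f(y)\big(e^{\beta\|\xi-\xi'\|^2}-1\big)S(z,dx)S(z,dy),$$
where $\xi=F(x)-F(z)$ and $\xi'=F(y)-F(z)$. Put $b=\beta\|\xi\|^2$, $b'=\beta\|\xi'\|^2$ and $g=2\beta\langle\xi,\xi'\rangle$. Then
$$e^{\beta\|\xi-\xi'\|^2}=e^{b+b'}\cosh g-e^{b+b'}\sinh g .$$
We have $e^{b+b'+|g|}\le e^{2b}e^{2b'}$, and the corresponding integral is at most $(1+s)^2$. So the series for $\sinh g$ may be integrated term by term. For almost every $z$, its contribution is
$$\sum_{l\text{ odd}}\frac{(2\beta)^l}{l!}\Big\|\int f(x)e^{b}\,\xi^{\otimes l}\,S(z,dx)\Big\|^2\ge0 .$$
Dropping the $\sinh$ term therefore gives an upper bound.

Let $u=e^{2b}-1$ and $u'=e^{2b'}-1$. Convexity gives $e^{b+b'}-1\le(u+u')/2$. Also $|g|\le2\sqrt{bb'}$, and Cauchy–Schwarz applied to the power series gives $\sinh^2\sqrt{bb'}\le\sinh b\,\sinh b'$. Hence
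$$e^{b+b'}(\cosh g-1)\le2e^{b+b'}\sinh b\,\sinh b'=uu'/2 .$$
With $\Phi=\phi_{2\beta}S$, we conclude that
$$\langle f,\phi_\beta(S^2)f\rangle\le\langle Sf,\Phi f\rangle+\tfrac12\|\Phi f\|^2\le s+s^2/2.\qquad∎$$

**Proof of Lemma 2.** Set $s_0=1/H$ and $s_j=s_{j-1}+s_{j-1}^2/2$. Then $1/s_j\ge1/s_{j-1}-1/2$, so $s_j\le2/H\le1$ for $j\le H$. We claim that, for every $W$,
$$\|\phi_{\beta_j}S_j^W\|\le s_j\quad(j\ge0),\qquad \|\phi_{\beta_j}((S_{j-1}^W)^2)\|\le s_j\quad(j\ge1). \tag{S2}$$

Convexity gives $\phi_{\beta_0}\le\phi_{1/\sigma^2}/H$. By Assumption 1(ii), every row of $\phi_{\beta_0}A_0^W$ has mass at most $1/H$. This kernel is symmetric for $e^W\mu$, so its norm on $L^2(e^W\mu)$ is at most $1/H$. That is the claim for $j=0$.

For $j\ge1$ we have $2\beta_j=\beta_{j-1}$, so Lemma S1 gives the second bound in (S2). The first then follows from (S1), because $\phi_{\beta_j}$ vanishes on the diagonal.

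Now apply (S2) to the unit vector $f=(d\pi/d\mu)^{1/2}$. For $W=d$,
$$f(x)f(y)\,\mu(dx)S_j^d(x,dy)=\pi(dx)A_j(x,dy).$$
Markov's inequality bounds the probability in part (i) by $(e^{6H}-1)^{-1}\le\varepsilon$. For $W=D$,
$$f(x)f(y)\,\mu(dx)(S_{j-1}^D)^2(x,dy)=e^{-\Delta(D-d)/2}\,\pi(dx)(A_{j-1}^D)^2(x,dy).$$
Since $U=\Delta(D-d)(X,Y)$, averaging over $D$ proves part (ii). ∎

**Proof of Lemma 3.** Let $Z=\Delta(\widehat d_{m'}-d)(X,Y)$, whose conditional second moment is at most $\rho^2/m'$. The function $g(s)=\sqrt{a(s)}$ is $\frac12$-Lipschitz. This proves the bound whenever $\rho\le r_j$.

For $j=0$, take $\mathcal B=\{(X,Y)\in\mathcal R,\ \rho>r_0\}$. Assumption 1(ii) gives $\Pr(\mathcal B)\le\varepsilon$. Outside $\mathcal R$ we have $\alpha=\alpha'=0$.

For $j\ge1$, take $\mathcal B=\{\rho>r_j,\ U\le\beta_j\rho^2\}$. On this event $e^{-U/2}(e^{\beta_j\rho^2}-1)\ge e^{3H}/2$. Lemma 2(ii) therefore gives $\Pr(\mathcal B)\le2e^{-3H}\le\varepsilon$.

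It remains to treat $\rho>r_j$ with $U>\beta_j\rho^2$. The function $g$ is convex and increasing on $(-\infty,0]$ and constant afterwards. Every chord from $-U$ thus has slope between $0$ and $1/U$, so $|g(Z-U)-g(-U)|\le|Z|/U$. The conditional expectation is at most
$$\frac{\rho^2}{m'U^2}\le\frac1{m'\beta_j^2r_j^2}=\frac{r_j^2}{36H^2m'}.\qquad∎$$

**Proof of Theorem 1.** Fix $1\le j\le H$ and $|f|\le1$, and write $A=A_{j-1}$. Because of the factor $\kappa$, the spectrum of $A$ lies in $[2/H-1,1]$. Hence
$$\mathcal E_A(f)\le\tfrac H2\,\mathcal E_{A^2}(f). \tag{S3}$$

*Step 1: one level-$j$ move is almost as good as two steps of $A$.* We show that
$$\mathcal E_{A_j}(f)\ge\kappa^2\mathcal E_{A^2}(f)-8\varepsilon. \tag{S4}$$

Write $A_{j-1}^W(x,dy)=\Gamma^W(x,dy)+h^W(x)\delta_x(dy)$, where $\Gamma^W$ is the accepted part and $h^W$ is the rejection probability. We omit the superscript when $W=d$. Off the diagonal,
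$$(A_{j-1}^W)^2(x,dy)=(\Gamma^W)^2(x,dy)+\{h^W(x)+h^W(y)\}\,\Gamma^W(x,dy). \tag{S5}$$

Let $D=\widehat d_{2^jm}$ and $\zeta=D-d$. Since $a(s+s')\ge e^{-|s'|}a(s)$, we have $\Gamma^D(x,dy)\ge e^{-|\Delta\zeta(x,y)|}\Gamma(x,dy)$. The final test against $d$ accepts with probability at least $\kappa e^{-|\Delta\zeta(x,y)|}$. Therefore
$$\begin{aligned}\frac2\kappa\,\mathcal E_{A_j}(f)\ge{}&\iiint\pi(dx)\Gamma(x,dz)\Gamma(z,dy)\,\Delta f(x,y)^2\;\mathrm E\big[e^{-|\Delta\zeta(x,z)|-|\Delta\zeta(z,y)|-|\Delta\zeta(x,y)|}\big]\\&+\iint\pi(dx)\Gamma(x,dy)\,\Delta f(x,y)^2\;\mathrm E\big[\{h^D(x)+h^D(y)\}e^{-2|\Delta\zeta(x,y)|}\big].\end{aligned}$$
The expectations are over $D$, with the points held fixed.

Call a step *short* if $\rho\le r_{j-1}$, and put
$$\eta=\frac{r_{j-1}}{\sqrt{2^jm}}=\Big(\frac{3H^2\sigma^2}m\Big)^{1/2}\le\frac1{7H^2}.$$
By (3.1), $\mathrm E|\Delta\zeta|\le\eta$ on a short step. If both steps are short, the first expectation is at least $1-4\eta$.

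For the second expectation, apply Lemma 3 at level $j-1$ with $m'=2^jm$, and let $b(x)=\Pr(\mathcal B\mid X=x)$. Since $|\alpha'-\alpha|\le2|\sqrt{\alpha'}-\sqrt\alpha|$ and $|\alpha'-\alpha|\le1$,
$$\mathrm E|h^D(x)-h(x)|\le\eta+b(x),\qquad\int b\,d\pi\le\varepsilon .$$
As $h^D\le1$, on a short step the second expectation is at least
$$h(x)+h(y)-6\eta-b(x)-b(y).$$

Restrict both integrals to short steps. By Lemma 2(i), two stationary steps of $A$ are both short with probability at least $1-2\varepsilon$. Both marginals of $\pi(dx)\Gamma(x,dy)$ are at most $\pi$, and $(\Delta f)^2\le4$. Using (S5) with $W=d$, we obtain
$$\frac2\kappa\,\mathcal E_{A_j}(f)\ge(1-4\eta)\{2\mathcal E_{A^2}(f)-8\varepsilon\}-12\eta\,\mathcal E_A(f)-8\varepsilon .$$
Now (S3) and $4\eta+3H\eta\le1/H$ give (S4).

*Step 2: iteration.* Suppose that $\mathrm V_\pi(g)\le t_{j-1}\mathcal E_A(g)+\delta_{j-1}$ for all $|g|\le1$. Take $g=(f+Af)/2$. For $s\in[-1,1]$,
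$$(1-s)\frac{(1+s)^2}4\le\frac{1-s^2}2,\qquad1-\frac{(1+s)^2}4\le1-s .$$
The spectral theorem gives $\mathcal E_A(g)\le\frac12\mathcal E_{A^2}(f)$ and $\mathrm V_\pi(f)\le\mathrm V_\pi(g)+\mathcal E_A(f)$. With (S3) and (S4), these imply $\mathrm V_\pi(f)\le t_j\mathcal E_{A_j}(f)+\delta_j$, where
$$t_j=\frac{t_{j-1}+H}{2\kappa^2},\qquad\delta_j=\delta_{j-1}+8\varepsilon t_j .$$

Assumption 1(iii) gives $\mathcal E_{A_0}(f)\ge\kappa\{\mathcal E_P(f)-2\varepsilon\}$. By Assumption 1(i), we may start from $t_0=\tau/\kappa$ and $\delta_0=2\tau\varepsilon$.

For $H\ge8$ we have $\kappa^{-2H-1}\le10$ and $1/(2\kappa^2)\le2/3$. Thus $t_j\le10\tau2^{-j}+2H$ for $j\le H$, and
$$\delta_j\le\varepsilon(82\tau+16H^2)\le98\cdot2^H\varepsilon\le4^{-H}.\qquad∎$$

## S2. Proofs for Section 4

**Lemma S2.** *Let $K$ be $\pi$-reversible with nonnegative spectrum. Suppose that $\mathrm V_\pi(f)\le t\,\mathcal E_K(f)+\delta$ for all $|f|\le1$, where $t\ge1$. Then $\mathrm V_\pi(K^s\psi)\le e^{-s/t}+\delta$ for all $|\psi|\le1$.*

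*Proof.* Let $v_s=\mathrm V_\pi(K^s\psi)$. Then
$$v_s-v_{s+1}=\mathcal E_{K^2}(K^s\psi)\ge\mathcal E_K(K^s\psi)\ge(v_s-\delta)/t.$$
So $v_{s+1}-\delta\le(1-1/t)(v_s-\delta)$, and $v_0\le1$. ∎

**Proof of Theorem 2.** Part (i) follows from Lemma 1 and $\mathcal E_K\ge\mathcal E_P/4$. The final test costs at most $2n$.

For part (ii), let $m_*=150H^6\sigma^2$ and $t=160H\tau m_*/n+8H^2$. We claim that $\mathrm V_\pi(f)\le t\,\mathcal E_K(f)+4^{-H}$ for $|f|\le1$.

If $2^{J_{\max}}\ge2m_*$, some available depth $J$ has $m_*\le2^{J_{\max}-J}<2m_*$. For this depth, $2^{-J}\le4m_*/n$ and $\mathcal E_K\ge\mathcal E_{A_J}/(4H)$, so Theorem 1 gives the claim. Otherwise $n<4m_*$, so $t\ge4\tau$ and the claim follows from $\mathcal E_K\ge\mathcal E_P/4$.

The kernel $K$ is lazy, so Lemma S2 gives the stated bound on $v_s=\mathrm V_\pi(K^s\psi)$. With $\delta=0$ it also gives $v_s\le e^{-s/(4\tau)}$. Combining the two,
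$$v_s\le e^{-s/t}+2^{-H}e^{-s/(8\tau)},\qquad\text{so}\qquad\sum_{s\ge0}v_s\le t+10 .$$
The autocovariances of $\psi$ are nonnegative and nonincreasing, and the one at lag $2s$ equals $v_s$. An average of $N'$ stationary iterates therefore has variance at most $4(t+10)/N'$. Taking $N'=\lceil4(t+10)N\rceil$ and multiplying by the cost in part (i) completes the proof. ∎

**Proof of Theorem 3.** Part (i). A record of an excursion lists, at each of the $T$ steps, the proposal, the subsamples of all the rules, and the decision. Only the subsamples of the rules in use are ever evaluated.

Let $\nu_x$ be the measure on records starting at $x$ that draws the proposals and subsamples from their conditional laws and gives mass one to each of the two decisions. Under rule $i$, the record has density $G_i$ with respect to $\nu_x$. In Step 4 it has density $(G_i+G_{i-1})/2$. Hence
$$\mathrm E[\omega_s\psi(Y_s)\mid X_s=x]=\int\Big\{G_0+\sum_{i=1}^{i_*}(G_i-G_{i-1})\Big\}\psi(Y)\,d\nu_x=\bar A^T\psi(x),$$
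where $\bar A=(I+A_J)/2$. Since $\bar A$ preserves $\pi$, the estimate is unbiased.

The weights are bounded, and the excursions are independent given the chain $(X_s)$. Almost sure convergence follows from the strong law for bounded martingale differences and the ergodic theorem for $(X_s)$.

Part (ii). We first bound the weights. Let $\nu=\int\pi(dx)\nu_x$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For $b,b'\in[0,1/2]$,
$$(\sqrt b-\sqrt{b'})^2+(\sqrt{1-b}-\sqrt{1-b'})^2\le2(\sqrt b-\sqrt{b'})^2. \tag{S6}$$
Fix $i<i_*$. Let $G^{(l)}$ be the density of a record that follows the exact rule for the first $l$ steps and rule $i$ afterwards.

The densities $G^{(l-1)}$ and $G^{(l)}$ differ only in the factor for step $l$. Their common earlier factors make the state before that step $\pi$-distributed, and their common later factors integrate to one. By (S6) with $b=\alpha/2$ and $b'=\alpha'/2$, and by Lemma 3,
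$$\big\|\sqrt{G^{(l)}}-\sqrt{G^{(l-1)}}\big\|^2\le\frac{r_J^2}{4\cdot2^iM}+\varepsilon\le\frac{2^{-i}}{100H^4}+\varepsilon .$$
Since $T=12H^2$ and $i\le i_*\le H$, the triangle inequality gives
$$\big\|\sqrt{G_i}-\sqrt{G_{i_*}}\big\|^2\le1.44\cdot2^{-i}+144H^4\varepsilon\le2\cdot2^{-i}.$$
It follows that $\|\sqrt{G_i}-\sqrt{G_{i-1}}\|^2\le12\cdot2^{-i}$ for $1\le i\le i_*$. Using $(b-b')^2/(b+b')\le2(\sqrt b-\sqrt{b'})^2$ and $1/p_i\le2^{i+1}$,
$$\mathrm E[\omega_s^2]=\frac1{p_0}+\sum_{i=1}^{i_*}\frac2{p_i}\int\frac{(G_i-G_{i-1})^2}{G_i+G_{i-1}}\,d\nu\le2+96H .$$

Next we bound the contribution of the chain $(X_s)$. By Theorem 1 and $2^J\ge\tau$, the kernel $\bar A$ satisfies Lemma S2 with $t=8H$ and $\delta=4^{-H}$. So $g=\bar A^T\psi$ has
$$\mathrm V_\pi(g)\le e^{-3H/2}+4^{-H}\le2\cdot4^{-H}.$$
The chain $(X_s)$ is reversible, with nonnegative spectrum and relaxation time at most $n\tau\le4^H$. The variance of $N^{-1}\sum_sg(X_s)$ is therefore at most $2n\tau\mathrm V_\pi(g)/N\le4/N$. By the law of total variance, the mean squared error is at most $(6+96H)/N\le100H/N$.

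Finally we count the cost of an iteration. Step 1 costs at most 2 on average, and the proposals cost at most $3JMT$. When $i$ is drawn, the tests cost at most $3\cdot2^iMT$, so their mean cost is at most $3(i_*+1)MT$. Since $M\le2\tau m$, the total is at most $CH^9\tau\sigma^2$. ∎

**Proof of Theorem 4.** Part (i). Let $R=\max\{1,\lfloor\sigma^2/(6\log^2\tau)\rfloor\}$, so that $R\le n$. Split the observations into $R$ groups, each of size at least $n/(2R)$.

Each point $x$ is either unmarked or marked with one group $\mathcal G$. If it is unmarked, all $d_k(x)$ are zero. If it is marked, $d_k(x)=(\log\tau)/|\mathcal G|$ for $k\in\mathcal G$ and $d_k(x)=0$ otherwise.

Every such dataset satisfies Assumption 1. Indeed $e^{d}\in\{1,\tau\}$, so $P(x,y)\ge\pi(y)/\tau$, which gives Assumption 1(i). If $R=1$, then $\rho=0$. Otherwise $\rho^2\le4R\log^2\tau\le\sigma^2\log2$.

Let $\psi$ be the indicator of one half of $\Theta$, and put $\delta=140/\sqrt N\le1$. Mark the points independently, with uniformly chosen groups. Under hypothesis 0 the marking probability is $1/\tau$ everywhere. Under hypothesis 1 it is raised to $(1+\delta)/\tau$ where $\psi=1$.

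Let $b=1-1/\tau$. As $|\Theta|\to\infty$, $\mathrm E_\pi[\psi]$ converges in probability to $1/2$ under hypothesis 0, and under hypothesis 1 to
$$\frac12+\frac{\delta b}{2(2+2b+\delta b)}>\frac12+\frac{10}{\sqrt N}.$$
Choose $\Theta$ so large that $\mathrm E_\pi[\psi]$ is within $1/\sqrt N$ of its limit with probability at least $0.99$ under each hypothesis. The estimate is within $4/\sqrt N$ of $\mathrm E_\pi[\psi]$ with probability at least $15/16$. Thresholding it therefore gives a test with both error probabilities below $0.1$.

We can supply the initial posterior draw by rejection sampling. Draw $x$ uniformly, find $d(x)$ with $R$ evaluations, and accept with probability $e^{d(x)}/\tau$. This adds at most $\tau R$ evaluations on average. The test is then a function of the evaluations and of independent randomness. By data processing, the Kullback–Leibler divergence between the two laws of the transcript is at least $0.8\log9>1$.

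An evaluation is informative only if it examines a new group at a point where no mark has been found. Suppose that $l<R$ groups have been excluded there, and that the marking probability is $p\le1/2$. The answer is then nonzero with probability $p/(R-lp)$, which lies in $[1/(\tau R),1/2]$.

The values of this probability under the two hypotheses differ by at most $4\delta/(\tau R)$. The $\chi^2$ bound shows that each evaluation adds at most $32\delta^2/(\tau R)$ to the divergence. By the chain rule, the expected cost of the original algorithm under hypothesis 0 is at least
$$\frac{\tau R}{32\delta^2}-\tau R .$$
For $N\ge N_0$ this is at least $cN\tau R$, and $R\ge\sigma^2/(12\log^2\tau)$. Some dataset has at least the average cost.

Part (ii). Suppose that, on some dataset, the rule has probability $b>0$ of moving from $x$ to $y\ne x$ without evaluating a particular $d_k(y)$. Let that value tend to $-\infty$, keeping all other values fixed. The probability of this event is unchanged, so invariance requires $\pi(y)\ge b\,\pi(x)$. But $\pi(y)/\pi(x)\to0$, which is a contradiction. Every newly visited point therefore costs $n$ evaluations.

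Now take $d_k\equiv0$. We may assume that $|\Theta|\ge N$. Let $\widehat\pi$ be the empirical measure of the run, supported on $V$ points. Averaging over functions $\psi$ with independent uniform signs gives
$$\frac1N\ge\mathrm E\sum_x\{\widehat\pi(x)-\pi(x)\}^2\ge\mathrm E\Big[\frac1V\Big]-\frac1{|\Theta|}\ge\frac1{\mathrm E[V]}-\frac1N .$$
Hence $\mathrm E[V]\ge N/2$, and the expected cost is at least $n(N/2-1)$. ∎
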